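\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\sA}{\mathsf A}\newcommand{\sB}{\mathsf B}
\newcommand{\sH}{\mathsf H}\newcommand{\sK}{\mathsf K}
\newcommand{\sP}{\mathsf P}\newcommand{\sX}{\mathsf X}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Cooperative Robust Estimation with Time-Varying Gains:
Exact Solvability Conditions and Low-Noise Performance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper studies a network of Luenberger-type filters which estimate the
state of a disturbed linear plant from noisy measurements and from
prescribed, possibly rank-deficient, noisy projections of their neighbours'
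estimates. Zamani and Ugrinovskii gave sufficient conditions for such a
network to converge and to satisfy a global $H_\infty$ bound together with
conditional local bounds. We show that on any fixed directed graph, with
time-varying gains allowed as in their formulation, these requirements can
be met with finite attenuation levels if and only if two detectability
conditions hold. Periodic gains suffice, and no filter states are added.
In the limit of vanishing measurement and channel noise, we also determine
the best local levels on every graph, and the best global level on every
strongly connected graph with at least two nodes. These levels can be
approached simultaneously. In a three-node example the new conditions hold,
although the earlier conditions fail and no constant gains give convergence.
\end{abstract}

\section{Introduction}

In distributed $H_\infty$ estimation, each sensor corrects its estimate of
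the plant state using its own measurements and signals received from its
neighbours~\cite{U11,ZU14}. Zamani and Ugrinovskii~\cite{ZU16} required
such a network to guarantee performance at individual nodes as well as
globally. Their main result \cite[Theorem~2]{ZU16} provides time-varying
gains with these properties when the plant is stabilizable from the
disturbance input and a set of linear matrix inequalities (LMIs) is
feasible. It leaves open when the problem has a solution, and how small the
attenuation levels can be.

When the nodes exchange complete estimates without noise, the existence of
convergent observers is well understood. The relevant condition is joint
detectability of each source component of the graph~\cite{PM17,MS18}, or
joint observability if the rate is to be assigned~\cite{WM18}. For complete
exchange over strongly connected graphs, Jiao, Trentelman and
Camlibel~\cite{JTC20} give sufficient conditions for a prescribed
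$H_\infty$ level. Recent work gives exact feasibility conditions for
particular discrete-time schemes~\cite{FVGY26}, and the low-noise error
decay exponent when arbitrary encoders are allowed~\cite{LSYLC26}. The
model of~\cite{ZU16} is more restrictive: each link carries a prescribed
projection of an estimate, and that estimate is the only signal a node
stores. For a projection common to all links, Ugrinovskii~\cite{U13}
characterized detectability of the stacked error system. This property is
necessary, but it does not account for the block diagonal structure of the
gains.

The main result of this paper, Theorem~\ref{T.main}, replaces the
hypotheses of \cite[Theorem~2]{ZU16} with two detectability conditions
which are necessary and sufficient, for every fixed directed graph and all
projections. It also identifies the optimal attenuation levels in the limit
of small measurement and channel noise. The local levels are found for all
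graphs, and the global level for strongly connected graphs with at least
two nodes. In that limit there is no trade-off between these levels. To our
knowledge, neither characterization was previously available for this class
of filters. We do not determine the optimal levels at a fixed noise
intensity, where the design of~\cite{ZU16}, if feasible, may perform better
than ours.

The proof lets the nodes signal to each other through brief excursions of
their estimates. Signalling through the state, and the removal of fixed
modes by time-varying feedback, are classical ideas in decentralized
control~\cite{KHY78,AM81,KO94,GA97}. Our first detectability condition is
the counterpart of the absence of unstable quotient fixed modes
in~\cite{GA97}. Those results permit controller memory, which is not
available here. We use Lie bracket approximation~\cite{SL91} instead. It
was used to emulate missing links in~\cite{MGE17}, and Lie algebras
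generated by scalar weights on a graph were computed in~\cite{CE13,CBB14}.
The new element is a joint treatment of the network and local error
systems, which share the same gains. On a strongly connected graph with at
least two nodes, their averaged output injections can be chosen
independently, subject to a single trace identity.

\paragraph*{Notation}
A prime denotes transposition, $\|\cdot\|$ is the Euclidean or induced
norm, $\|a\|_X^2=a'Xa$, and $\|\cdot\|_2$ is the norm of
$\mathcal L_2[0,\infty)$. We write $\col$ for vertical stacking,
$\mathbf 1$ for the vector of ones, and $[X,Y]=XY-YX$. Exponential
stability is always uniform in the initial time.

\section{Problem Formulation and Preliminaries}

\subsection{The plant and the filter network}

Let $\mathbf V=\{1,\dots,N\}$ be the nodes of a directed graph without
self-loops. The set of nodes transmitting to $i$ is $\mathbf N_i$, and
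$l_i=|\mathbf N_i|$. The plant, the measurements and the received signals
are
\begin{align*}
\dot x&=Ax+Bw,\qquad x\in\mathbb R^n,\\
y_i&=C_ix+\sigma D_iv_i,\\
c_{ij}&=W_{ij}\hat x_j+\sigma F_{ij}\epsilon_{ij},\qquad j\in\mathbf N_i.
\end{align*}
Here $w,v_i,\epsilon_{ij}\in\mathcal L_2[0,\infty)$, and $\sigma>0$ is the
noise intensity. Links with $W_{ij}=0$ carry no information and are
deleted, so $W_{ij}\ne0$ for all $j\in\mathbf N_i$. Node $i$ runs the filter
\begin{equation}\label{filter}
\dot{\hat x}_i=A\hat x_i+L_i(y_i-C_i\hat x_i)
+\sum_{j\in\mathbf N_i}K_{ij}(c_{ij}-W_{ij}\hat x_i).
\end{equation}
The gains $L_i$, $K_{ij}$ are measurable, locally bounded functions of
time. The initial values $x(0)$ and $\hat x_i(0)$ are arbitrary.

\subsection{Representation of the estimation errors}

Let $e_i=\hat x_i-x$ and $e=\col(e_i)$, and define $\Pi_i$ by $\Pi_ie=e_i$.
With $j$ running through $\mathbf N_i$, put
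\begin{align*}
H_i&=\col\big(C_i\Pi_i,\ W_{ij}(\Pi_i-\Pi_j)\big),& H&=\col(H_i),\\
\bar H_i&=H_i\Pi_i'=\col(C_i,W_{ij}),& \nu_i&=\col(v_i,\epsilon_{ij}),\\
K_i&=[L_i\ K_{ij_1}\ \cdots\ K_{ij_{l_i}}],& \Delta_i&=\diag[D_i,F_{ij}].
\end{align*}
Also let $\eta_{ij}=W_{ij}e_j$ and $\eta_i=\col(0,\eta_{ij})$. The errors
satisfy
\begin{equation}\label{net}
\dot e_i=Ae_i-K_iH_ie-Bw+\sigma K_i\Delta_i\nu_i,\quad i\in\mathbf V.
\end{equation}
We call (\ref{net}) the \emph{network system}. Following~\cite{ZU16}, we
also regard the $\eta_{ij}$ as free, locally square integrable inputs. This
gives the \emph{local system} of node $i$,
\begin{equation}\label{loc}
\dot e_i=(A-K_i\bar H_i)e_i-Bw+K_i(\sigma\Delta_i\nu_i+\eta_i).
\end{equation}

Fix weights $P\ge0$ and $\mathcal X_i>0$. For $b=0,\dots,N$ define the data
$\Sigma_b=(\sA_b,\sB_b,\sH_b,\sP_b,\sX_b)$ by
\begin{align*}
\Sigma_0&=\big(I_N\otimes A,\ N^{-1/2}\mathbf 1\otimes B,\ H,\ P,\
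\diag[\mathcal X_i]\big),\\
\Sigma_i&=(A,\ B,\ \bar H_i,\ I,\ \mathcal X_i),\qquad i\in\mathbf V.
\end{align*}
With $\sK_0=\diag[K_1,\dots,K_N]$ and $\sK_i=K_i$, all $N+1$ error systems
take the form
\begin{equation}\label{sys}
\dot z=(\sA_b-\sK_b\sH_b)z-\sB_b\omega+\sK_b\varphi.
\end{equation}
For $b=0$ we have $z=e$, $\omega=\sqrt N\,w$ and
$\varphi=\sigma\col(\Delta_i\nu_i)$. For $b=i$ we have $z=e_i$, $\omega=w$
and $\varphi=\sigma\Delta_i\nu_i+\eta_i$.

\subsection{The estimation problem and necessary conditions}

\begin{problem}\label{Prob}
Given $\mathbf V_0\subseteq\mathbf V$ and constants $d_{ij}\ge0$, find
gains, levels $\gamma,\bar\gamma_i>0$, constants $\beta_i\ge0$ and matrices
$\bar Z_{ij}>0$ such that the following hold for all initial errors.
\begin{enumerate}[{\bf P1.}]
\item If $w=0$ and all $\nu_i=0$, the solution of (\ref{net}) tends to zero.
\item For all disturbances, the solution of (\ref{net}) satisfies
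\[
\int_0^\infty\!\!\|e\|_P^2dt\le\gamma^2\sum_{i=1}^N
\big(\|e_i(0)\|_{\mathcal X_i}^2+\|w\|_2^2+\|\nu_i\|_2^2\big).
\]
\item If $i\in\mathbf V_0$ and a solution of (\ref{loc}) satisfies
\begin{equation}\label{iqc}
\int_0^t\!\|\eta_{ij}\|^2_{\bar Z_{ij}^{-1}}ds\le
\int_0^t\!(\|e_i\|^2+\|w\|^2)ds+d_{ij}
\end{equation}
for all $t\ge0$ and $j\in\mathbf N_i$, then
\[
\|e_i\|_2^2\le\bar\gamma_i^2\big(\beta_i+\|e_i(0)\|^2_{\mathcal X_i}
+\|w\|_2^2+\|\nu_i\|_2^2\big).
\]
\end{enumerate}
\end{problem}

For $\sigma=1$ and $\mathbf V_0=\mathbf V$ this is Problem~1
of~\cite{ZU16}, with the $\eta_{ij}$ in \textbf{P3} treated as free inputs
as in \cite[Theorem~1]{ZU16}. Taking $\mathbf V_0=\emptyset$ leaves only
the global requirements.

For a strongly connected component $S$ of the graph, let $H_S$ be obtained
by stacking $H_i$, $i\in S$, and keeping the block columns indexed by $S$.
Our two conditions are as follows.
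\begin{enumerate}[{\bf D1.}]
\item The pair $(I_{|S|}\otimes A,H_S)$ is detectable for every strongly
connected component $S$.
\item The pair $(A,\bar H_i)$ is detectable for every $i\in\mathbf V_0$.
\end{enumerate}

Performance is limited by the errors that produce no innovation. For data
$\Sigma=(\sA,\sB,\sH,\sP,\sX)$ with $\sP\ge0$ and $\sX>0$, define
$\gamma^*(\Sigma)\ge0$ by
\begin{equation}\label{gstar}
\gamma^*(\Sigma)^2=\sup
\frac{\int_0^T\|z\|_{\sP}^2dt}{\|z(0)\|_{\sX}^2+\int_0^T\|\omega\|^2dt}.
\end{equation}
The supremum is over all $T>0$ and $(z(0),\omega)\ne0$ such that
\begin{equation}\label{invis}
\dot z=\sA z-\sB\omega,\qquad \sH z=0\quad\text{on }[0,T],
\end{equation}
with $\sup\emptyset=0$. Write $\gamma_b^*=\gamma^*(\Sigma_b)$. These
numbers depend neither on the gains nor on $\sigma$.

\begin{lemma}\label{L.nec}
If Problem~\ref{Prob} has a solution for some $\sigma$, then \textbf{D1}
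and \textbf{D2} hold, $\gamma\ge\gamma_0^*$, and
$\bar\gamma_i\ge\gamma_i^*$ for $i\in\mathbf V_0$.
\end{lemma}

\begin{proof}
Set all $\nu_i=0$. If \textbf{D1} fails for $S$, the equation
$\dot z=(I_{|S|}\otimes A)z$ has a solution with $H_Sz\equiv0$ that does
not tend to zero. Take $w=0$, start the errors in $S$ at $z(0)$, and start
all other errors at zero. The nodes outside $S$ from which $S$ can be
reached receive signals only from each other, so their errors remain zero.
By uniqueness, the errors in $S$ equal $z(t)$, contrary to \textbf{P1}.

The inputs $\eta_{ij}=0$ satisfy (\ref{iqc}). If \textbf{D2} fails at $i$,
then (\ref{loc}) with zero inputs has a solution outside $\mathcal L_2$,
contrary to \textbf{P3}.

Finally, a solution of (\ref{invis}) for $\Sigma_b$ solves (\ref{sys}) on
$[0,T]$ with $\varphi=0$, whatever the gains. Extend $\omega$ by zero. For
$b=0$, \textbf{P2} gives $\gamma\ge\gamma_0^*$. For $b=i$, apply
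\textbf{P3} to $(\lambda z,\lambda\omega)$ and let $\lambda\to\infty$. This
removes $\beta_i$ and gives $\bar\gamma_i\ge\gamma_i^*$.
\end{proof}

\section{Minimum Energy Filters and Their Realization by Node Gains}

We first design an output injection for each system (\ref{sys}) separately,
ignoring the structure of $\sK_0$. We then show that one collection of node
gains can reproduce all these injections on average.

Call a $C^2$ matrix function $Y(t)=Y(t)'>0$, $t\ge0$, a \emph{certificate
of level $\gamma$} for $\Sigma$ if $Y$, $Y^{-1}$, $\dot Y$, $\ddot Y$ are
bounded, $Y(0)\le\sX$, and for some constants $\kappa,\mu>0$,
\begin{equation}\label{cert}
\dot Y+Y\sA+\sA'Y+Y\sB\sB'Y+\gamma^{-2}\sP-\kappa\sH'\sH\le-\mu I.
\end{equation}
Certificates will be obtained from the Riccati equation
\begin{align}
\dot Y={}&-Y\sA-\sA'Y-Y(\sB\sB'+\kappa^{-1}I)Y\nonumber\\
&+\kappa\sH'\sH-\gamma^{-2}\sP,\qquad Y(0)=\sX.\label{dre}
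\end{align}
Its connection with minimum energy and $H_\infty$ filtering is
standard~\cite{M68,NK91}. The point of the next lemma is that one $\kappa$
serves all horizons, for any level above $\gamma^*(\Sigma)$.

\begin{lemma}\label{L.ric}
Let $(\sA,\sH)$ be detectable. Then $\gamma^*(\Sigma)<\infty$. For every
$\gamma>\gamma^*(\Sigma)$ and all large $\kappa$, the solution of
(\ref{dre}) is a certificate of level $\gamma$. For all large $\gamma$
there is also a constant certificate.
\end{lemma}

\begin{proof}
For a solution of $\dot z=\sA z-\sB\omega+u$ on $[0,T]$, put
\[
\mathcal E=\|z(0)\|_{\sX}^2+\!\int_0^T\!\!\|\omega\|^2dt,\quad
\mathcal D=\!\int_0^T\!\!(\|u\|^2+\|\sH z\|^2)dt.
\]
Choose $L$ with $\sA-L\sH$ Hurwitz. Writing
$\dot z=(\sA-L\sH)z-\sB\omega+u+L\sH z$ gives a constant $c_0$, independent
of $T$, such that
\begin{equation}\label{det}
\|z(T)\|^2+\int_0^T\|z\|^2dt\le c_0(\mathcal E+\mathcal D).
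\end{equation}
In particular $\gamma^*(\Sigma)<\infty$. Fix
$\tilde\gamma\in(\gamma^*(\Sigma),\gamma)$.

\emph{Bounded horizons.} We claim that for every $\ell>0$ there is
$\kappa_\ell$ such that all solutions with $T\le\ell$ satisfy
\begin{equation}\label{short}
\tilde\gamma^{-2}\int_0^T\|z\|_{\sP}^2dt\le\mathcal E+\kappa_\ell\mathcal D.
\end{equation}
Otherwise there are solutions $(z_k,\omega_k,u_k)$ with horizons
$T_k\le\ell$ for which the left side equals $1$ and
$\mathcal E_k+k\mathcal D_k<1$. Continue them to $[0,\ell]$ with zero
inputs. Along a subsequence, $T_k\to T$, $z_k(0)$ converges,
$\omega_k\to\omega$ weakly in $\mathcal L_2$, and $u_k\to0$ in
$\mathcal L_2$. The input-to-state map from $\mathcal L_2[0,\ell]$ to
$C[0,\ell]$ is compact, so $z_k$ converges uniformly to some $z$. The limit
satisfies (\ref{invis}), $\mathcal E\le1$, and
$\int_0^T\|z\|_{\sP}^2dt=\tilde\gamma^2$. This contradicts
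$\tilde\gamma>\gamma^*(\Sigma)$.

\emph{Arbitrary horizons.} Given a solution on $[0,T]$, averaging over
$s\in(0,\ell)$ gives an $s$ with
\[
\sum_{k\ge0:\ s+k\ell<T}\|z(s+k\ell)\|^2\le\frac1\ell\int_0^T\|z\|^2dt.
\]
Cut $[0,T]$ at these points and apply (\ref{short}) to each piece. Summing
and using (\ref{det}), we get
\[
\tilde\gamma^{-2}\!\int_0^T\!\|z\|_{\sP}^2dt\le
\mathcal E+\kappa_\ell\mathcal D
+\frac{c_0\|\sX\|}{\ell}(\mathcal E+\mathcal D).
\]
Choose $\ell$ so that
$\varepsilon=1-(\tilde\gamma/\gamma)^2(1+c_0\|\sX\|/\ell)$ is positive.
Then for all large $\kappa$, uniformly in $T$,
\begin{align}
J&\triangleq\mathcal E+\kappa\mathcal D
-\gamma^{-2}\int_0^T\|z\|_{\sP}^2dt\nonumber\\
&\ge\varepsilon(\mathcal E+\mathcal D)
\ge\varepsilon c_0^{-1}\|z(T)\|^2.\label{coer}
\end{align}

\emph{The Riccati equation.} Let $T$ lie in the interval of existence of
$Y$. Differentiating $z'Yz$ and completing squares gives
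\begin{align*}
J={}&z(T)'Y(T)z(T)\\
&+\int_0^T\big(\|\omega+\sB'Yz\|^2+\kappa\|u-\kappa^{-1}Yz\|^2\big)dt.
\end{align*}
Take $\omega=-\sB'Yz$ and $u=\kappa^{-1}Yz$, and solve backwards from an
arbitrary $z(T)$. By (\ref{coer}), $Y(T)\ge\varepsilon c_0^{-1}I$. If $d$
is the dimension of $z$, then (\ref{dre}) also gives
\[
\tfrac{d}{dt}\tr Y\le2\|\sA\|\tr Y-(\kappa d)^{-1}(\tr Y)^2
+\kappa\tr(\sH'\sH).
\]
Hence $Y$ is bounded and exists on $[0,\infty)$. By (\ref{dre}), $\dot Y$
and $\ddot Y$ are bounded. The left side of (\ref{cert}) equals
$-\kappa^{-1}Y^2$, so $Y$ is a certificate.

For the last claim, let $Q>0$ solve $Q(\sA-L\sH)+(\sA-L\sH)'Q=-2I$. Then
$Q\sA+\sA'Q\le-I+\|QL\|^2\sH'\sH$. A small positive multiple of $Q$ is
therefore a certificate for all large $\gamma$.
\end{proof}

Next we describe the injections that the nodes can produce together. A gain
$K$ applied at node $i$ alone acts on the $N+1$ systems (\ref{sys}) through
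\[
X_i(K)=\diag[\Pi_i'KH_i,\ 0,\dots,0,\ K\bar H_i,\ 0,\dots,0],
\]
where the two displayed blocks have indices $0$ and $i$. Let $\mathcal G$
be the group of finite products of matrices $\exp X_i(K)$, and put
\[
\mathfrak g=\operatorname{span}\{G^{-1}X_i(K)G:\ G\in\mathcal G,\
i\in\mathbf V,\ K\text{ arbitrary}\}.
\]

\begin{lemma}\label{L.lie}
Let the graph be strongly connected and $N\ge2$. Let $M_b=\Lambda_b\sH_b$,
$b=0,\dots,N$, where the $\Lambda_b$ are arbitrary real matrices for which
$M_b$ has the size of $\sA_b$. Then $\diag[M_0,\dots,M_N]\in\mathfrak g$ if
and only if
\begin{equation}\label{trace}
\tr M_0=\tr M_1+\dots+\tr M_N.
\end{equation}
\end{lemma}

\begin{proof}
Each $X_i(K)$ satisfies (\ref{trace}), because $H_i\Pi_i'=\bar H_i$.
Conjugation by $\mathcal G$ preserves the traces of the blocks. This proves
necessity.

For sufficiency, note that $\mathfrak g$ is invariant under conjugation by
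$\mathcal G$. Differentiating the conjugation by $\exp(tX_i(K))$ gives
$[X_i(K),\mathfrak g]\subseteq\mathfrak g$. Since
$[G^{-1}XG,Z]=G^{-1}[X,GZG^{-1}]G$, the space $\mathfrak g$ is closed under
brackets. Define
\begin{align*}
\mathfrak a_k&=\{\Pi_k'KH_k:\ K\text{ arbitrary}\},\\
\mathfrak m&=\{\Lambda H:\ \Lambda\text{ has $nN$ rows}\},\\
\mathfrak n&=\{M:\ \diag[M,0,\dots,0]\in\mathfrak g\}.
\end{align*}
Each of these spaces is closed under brackets, and
\begin{equation}\label{br}
[\mathfrak a_k,\mathfrak n]\subseteq\mathfrak n,\qquad
[\mathfrak a_k,\mathfrak a_l]\subseteq\mathfrak n\quad(k\ne l).
\end{equation}
The second inclusion holds because $X_k$ and $X_l$ have their local blocks
in different positions.

Fix $i$ and put $\mathfrak j=\mathfrak n+\mathfrak a_i$. We claim that
$\mathfrak m\subseteq\mathfrak j$. By (\ref{br}), $\mathfrak j$ is closed
under brackets and $[\mathfrak a_k,\mathfrak j]\subseteq\mathfrak j$ for
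all $k$. Let $U_k$ be the column space of $\Pi_k'$ and $R_k$ the row space
of $H_k$. Thus $\mathfrak a_k$ is spanned by the products $uf$ with
$u\in U_k$, $f\in R_k$. Node $i$ has a neighbour, so $\bar H_i\ne0$ and
there are $u_0\in U_i$, $f_0\in R_i$ with $f_0u_0=1$. Let
$p=u_0f_0\in\mathfrak a_i$ and $q=I-p$. Since $p^2=p$,
\[
[p,Z]=pZq-qZp,\qquad[p,[p,Z]]=pZq+qZp.
\]
Hence $pZq$ and $qZp$ belong to $\mathfrak j$ whenever $Z$ does.

Consider the spaces
\[
\mathcal U=\{u:uf_0\in\mathfrak j\}\supseteq U_i,\qquad
\mathcal R=\{f:u_0f\in\mathfrak j\}\supseteq R_i.
\]
For $Z\in\mathfrak a_k$, $u\in\mathcal U$ and $f\in\mathcal R$, the space
$\mathfrak j$ contains
\begin{align*}
q[Z,uf_0]p&=\big(qZu-(f_0Zu_0)qu\big)f_0,\\
p[u_0f,Z]q&=u_0\big(fZq-(f_0Zu_0)fq\big).
\end{align*}
Multiplication by $q$ changes a column by a multiple of
$u_0\in\mathcal U$, and a row by a multiple of $f_0\in\mathcal R$.
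Therefore $Zu\in\mathcal U$ and $fZ\in\mathcal R$.

Now let $l\in\mathbf N_k$. As $W_{kl}\ne0$, there are $f\in R_k$ and
$u\in U_l$ with $fu=1$. If $U_l\subseteq\mathcal U$, then
$y=(yf)u\in\mathcal U$ for all $y\in U_k$. If $R_k\subseteq\mathcal R$,
then $g=f(ug)\in\mathcal R$ for all $g\in R_l$. By strong connectivity,
$\mathcal U=\mathbb R^{nN}$ and $\mathcal R$ contains the row space of $H$.
The identity
\begin{equation}\label{rank1}
[uf_0,u_0f]=uf-(fu)p
\end{equation}
now proves the claim.

Apply the claim to two different nodes $i$, $j$. By (\ref{br}),
\[
[\mathfrak m,\mathfrak m]\subseteq
[\mathfrak n+\mathfrak a_i,\mathfrak n+\mathfrak a_j]\subseteq\mathfrak n.
\]
By (\ref{rank1}) and linearity, $M-(\tr M)p\in\mathfrak n$ for every
$M\in\mathfrak m$. Finally,
\[
\diag[M_0,\dots,M_N]-\sum_iX_i(\Lambda_i)=\diag[M,0,\dots,0]
\]
with $M\in\mathfrak m$. Condition (\ref{trace}) says that $\tr M=0$, so
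$M\in\mathfrak n$.
\end{proof}

We now convert a bounded function
$\mathbf M(t)=\diag[M_0(t),\dots,M_N(t)]\in\mathfrak g$ into node gains.
Fix a basis of $\mathfrak g$ of the form $G_k^{-1}X_{i_k}(K^k)G_k$, and let
$\alpha_k(t)$ be the coordinates of $\mathbf M(t)$. (If
$\mathfrak g=\{0\}$, use zero gains.) For $0<h<1$ and $t_r=rh$,
$r=0,1,\dots$, define
\begin{align}
\Gamma_r&=\prod_kG_k^{-1}\exp\big(-h\alpha_k(t_r)X_{i_k}(K^k)\big)G_k
\nonumber\\
&=I-h\mathbf M(t_r)+O(h^2).\label{Gamma}
\end{align}
Expanding each $G_k^{\pm1}$ into its factors gives
\[
\Gamma_r=\exp(-X_{j_m}(K^{r,m}))\cdots\exp(-X_{j_1}(K^{r,1})).
\]
Here $m$ and $j_1,\dots,j_m$ are fixed, and the matrices $K^{r,s}$ are
bounded uniformly in $r$ and $h$. Split the \emph{burst} $[t_r,t_r+h^2)$
into $m$ equal slots, and set
\begin{equation}\label{pulse}
K_{j_s}(t)=mh^{-2}K^{r,s}\quad\text{in slot }s.
\end{equation}
The other gains are zero in that slot, and all gains are zero between
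bursts. For fixed $h$ these gains are bounded and piecewise constant. They
are $h$-periodic if $\mathbf M$ is constant.

\begin{theorem}\label{T.real}
Let $\mathbf M$ be a bounded function with values in $\mathfrak g$. Suppose
that, for some $b$, $Y$ is a certificate of level $\gamma_b$ for
$\Sigma_b$, and $M_b=\theta Y^{-1}\sH_b'\sH_b$ with a scalar
$\theta(t)\ge\kappa$. Then for all sufficiently small $h$, the gains
(\ref{pulse}) make system $b$ in (\ref{sys}) exponentially stable.
Moreover, there is $c=c(h)>0$ such that for all solutions and all $r$,
\begin{equation}\label{gain}
\gamma_b^{-2}\!\!\int_0^{t_r}\!\!\|z\|_{\sP_b}^2dt\le\|z(0)\|_{\sX_b}^2
+\!\int_0^{t_r}\!\!(\|\omega\|^2+c\|\varphi\|^2)dt.
\end{equation}
\end{theorem}

\begin{proof}
We drop the index $b$ on matrices. Integrals are over $[t_r,t_{r+1}]$, and
the constants in $O(\cdot)$ do not depend on $r$, $h$ or the solution. Put
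$z_r=z(t_r)$, $\bar\omega=\int\omega\,dt$, and define $\rho_k\ge0$ by
\[
\rho_1^2=h\|z_r\|^2,\quad \rho_2^2=\!\int\!\|\omega\|^2dt,\quad
\rho_3^2=h^{-3}\!\!\int\!\|\varphi\|^2dt.
\]
Let $\rho=\rho_1+\rho_2+\rho_3$. Note that
$\|\bar\omega\|\le h^{1/2}\rho_2$.

By (\ref{pulse}), $\int\|\sK\|dt=O(1)$ and $\int\|\sK\|^2dt=O(h^{-2})$.
Gronwall's inequality shows that the transition matrix $\Phi(t,s)$ of
(\ref{sys}) is $O(1)$ within one period. If $\sA$ were zero, the transition
over the burst would be block $b$ of $\Gamma_r$. The burst has length
$h^2$, so variation of constants and (\ref{Gamma}) give
\[
\Phi(t_r+h^2,t_r)=I-hM(t_r)+O(h^2).
\]
After the burst, $\Phi(t,s)=\exp(\sA(t-s))$. The integral of $\|\omega\|$
over the burst is at most $h\rho_2$, and
$\int\|\sK\varphi\|dt=O(h^{1/2}\rho_3)$. Consequently,
\begin{align}
z_{r+1}={}&z_r+h(\sA-M(t_r))z_r-\sB\bar\omega\nonumber\\
&+O(h^{3/2}\rho_1+h\rho_2+h^{1/2}\rho_3).\label{step}
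\end{align}
The same estimates give $z(t)=O(h^{-1/2}\rho)$ during the burst and
$z(t)=z_r+O(h^{1/2}\rho)$ in the rest of the period. Thus
\begin{equation}\label{out}
\int\|z\|_{\sP}^2dt=h\|z_r\|_{\sP}^2+O(h\rho^2).
\end{equation}

Let $V_r=z_r'Y(t_r)z_r$. We have
$Y(t_{r+1})=Y(t_r)+h\dot Y(t_r)+O(h^2)$. With all matrices evaluated at
$t_r$, (\ref{step}) gives
\begin{align*}
V_{r+1}-V_r={}&hz_r'\big(\dot Y+Y\sA+\sA'Y-2\theta\sH'\sH\big)z_r\\
&-2z_r'Y\sB\bar\omega+O(h^{1/2}\rho^2+\rho_1\rho_3).
\end{align*}
Choose $\delta>0$ with $\delta\sup_t\|Y\sB\|^2\le\mu/2$, and use
\[
-2z_r'Y\sB\bar\omega\le(1+\delta)h\|\sB'Yz_r\|^2+(1+\delta)^{-1}\rho_2^2.
\]
Together with (\ref{cert}) and (\ref{out}), this yields
\begin{align*}
&V_{r+1}-V_r+\gamma_b^{-2}\int\|z\|_{\sP}^2dt\\
&\quad\le-\frac\mu2\rho_1^2+\frac{\rho_2^2}{1+\delta}
+O(h^{1/2}\rho^2+\rho_1\rho_3)\\
&\quad\le-\frac\mu4\rho_1^2+\rho_2^2+c_1\rho_3^2
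\end{align*}
for some $c_1>0$ and all small $h$. Summing over periods and using
$Y(0)\le\sX$ proves (\ref{gain}) with $c=c_1h^{-3}$. With zero inputs,
$V_{r+1}\le(1-c_2h)V_r$ for some $c_2>0$. Since $Y$ and $Y^{-1}$ are
bounded, and $\Phi$ is bounded within a period, the system is exponentially
stable.
\end{proof}

\section{Design of the Distributed Estimator}

We can now show that the conditions of Lemma~\ref{L.nec} are sufficient,
and identify when its bounds are approached.

\begin{theorem}\label{T.main}
Consider any fixed directed graph without self-loops, any nonzero matrices
$W_{ij}$, weights $P\ge0$ and $\mathcal X_i>0$, and any
$\mathbf V_0\subseteq\mathbf V$.
\begin{enumerate}[(i)]
\item For each $\sigma>0$, Problem~\ref{Prob} has a solution if and only if
\textbf{D1} and \textbf{D2} hold. In that case it has a solution with
periodic, piecewise constant gains and exponential convergence in
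\textbf{P1}.
\item Let \textbf{D1} and \textbf{D2} hold. Every solution has
$\gamma\ge\gamma_0^*$ and $\bar\gamma_i\ge\gamma_i^*$, $i\in\mathbf V_0$.
Conversely, given any $\bar\gamma_i>\gamma_i^*$, $i\in\mathbf V_0$, there
are $\gamma,\sigma_0>0$ and bounded, piecewise constant gains that solve
Problem~\ref{Prob} with these levels for all $\sigma\le\sigma_0$. For
$\sigma>\sigma_0$, the same gains solve it with all levels multiplied by
$\sigma/\sigma_0$.
\item If, in addition, the graph is strongly connected and $N\ge2$, then in
(ii) any $\gamma>\gamma_0^*$ can be prescribed together with the
$\bar\gamma_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Necessity and the lower bounds are Lemma~\ref{L.nec}. One construction
proves the remaining claims.

\emph{Step 1: components.} Fix a strongly connected component $S$. For
$i\in S$, append to $C_i$ the matrices $W_{ij}$ with $j\notin S$. This
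defines a strongly connected network on $S$. Up to the order of rows, its
matrix $H$ is $H_S$, and its matrices $\bar H_i$ are unchanged. Its
unforced network system is the diagonal block of (\ref{net}) indexed by
$S$. In Steps 2 and 3, $\Sigma_0$ and $\mathfrak g$ refer to this network,
with $P$ replaced by $I$ if $S\ne\mathbf V$.

\emph{Step 2: certificates.} By \textbf{D1} and \textbf{D2},
Lemma~\ref{L.ric} applies to $\Sigma_b$ for $b=0$ and for
$b\in S\cap\mathbf V_0$. Choose certificates $Y_b$ of levels $\gamma_b$ as
follows. For (i), take them constant, and take any $\bar\gamma_i>\gamma_i$.
For (ii), take $\gamma_i\in(\gamma_i^*,\bar\gamma_i)$ and any large
$\gamma_0$. For (iii), take the same $\gamma_i$ and $\gamma_0=\gamma$.
Increasing $\kappa$ preserves (\ref{cert}), so we use a common $\kappa$.
For $i\in S\setminus\mathbf V_0$, put $Y_i=I$.

\emph{Step 3: gains.} Suppose $|S|\ge2$. Then every $\sH_b$ is nonzero, so
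$s_b(t)=\tr(Y_b^{-1}\sH_b'\sH_b)$ lies between two positive constants. Set
\[
M_b=\theta_bY_b^{-1}\sH_b'\sH_b,\qquad
\theta_0=\frac{|S|\vartheta}{s_0},\qquad\theta_i=\frac{\vartheta}{s_i},
\]
where the constant $\vartheta$ is so large that all $\theta_b\ge\kappa$.
Then $\tr M_0=|S|\vartheta=\sum_{i\in S}\tr M_i$. By Lemma~\ref{L.lie}, the
bounded function $\mathbf M=\diag[M_b]$ takes values in $\mathfrak g$.

If $S=\{i\}$, the unforced network and local systems coincide. Take
$\mathbf M=X_i(\kappa Y_b^{-1}\bar H_i')$, with $b=i$ if
$i\in\mathbf V_0$ and $b=0$ otherwise.

Use the gains (\ref{pulse}) with one sufficiently small $h$ for all
components. In case (i) they are $h$-periodic. By Theorem~\ref{T.real}, the
network system of each component is exponentially stable. Also,
(\ref{gain}) holds for all $b\in\mathbf V_0$, and for $b=0$ in case (iii).
Take a common constant $c$, and choose $\sigma_0>0$ with
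$2c\sigma_0^2\max_i\|\Delta_i\|^2\le1$. Let $\sigma\le\sigma_0$.

\emph{Step 4: global properties.} With the components in topological order,
(\ref{net}) is block triangular. Its coefficients are bounded and its
diagonal blocks are exponentially stable, so it is exponentially stable.
This gives \textbf{P1}, and \textbf{P2} with one finite $\gamma$ for all
$\sigma\le\sigma_0$. In case (iii), take $b=0$ in (\ref{gain}). There
$\|\omega\|^2=N\|w\|^2$ and $c\|\varphi\|^2\le\sum_i\|\nu_i\|^2$. Letting
$r\to\infty$ gives \textbf{P2} with the prescribed $\gamma$.

\emph{Step 5: local properties.} As in~\cite{ZU16}, we attach a multiplier
to (\ref{iqc}). Since $\gamma_i<\bar\gamma_i$, there is $\tau>0$ with
\[
\gamma_i^{-2}-\tau l_i\ge(1+\tau l_i)\bar\gamma_i^{-2},
\qquad i\in\mathbf V_0.
\]
Put $\bar Z_{ij}=\frac{\tau}{2c}I$ and $\beta_i=\tau\sum_jd_{ij}$. For the
local system of node $i$,
\[
c\|\varphi\|^2\le\|\nu_i\|^2
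+\tau\sum_{j\in\mathbf N_i}\|\eta_{ij}\|^2_{\bar Z_{ij}^{-1}}.
\]
Hence (\ref{gain}) and (\ref{iqc}) at $t=t_r$ give
\begin{align*}
(\gamma_i^{-2}-\tau l_i)\int_0^{t_r}\!\|e_i\|^2dt
\le{}&\beta_i+\|e_i(0)\|_{\mathcal X_i}^2\\
&+(1+\tau l_i)\|w\|_2^2+\|\nu_i\|_2^2.
\end{align*}
Letting $r\to\infty$ proves \textbf{P3}.

Finally, noise $\nu_i$ at intensity $\sigma>\sigma_0$ has the same effect
as noise $(\sigma/\sigma_0)\nu_i$ at intensity $\sigma_0$. So
\textbf{P1}--\textbf{P3} hold for $\sigma>\sigma_0$ with the levels
multiplied by $\sigma/\sigma_0$.
\end{proof}

Part (i) covers every instance of Problem~\ref{Prob} solved
in~\cite{ZU16}. It needs neither LMI feasibility nor stabilizability of
$(A,B)$. The proof of the bound $\gamma\ge\gamma_0^*$ did not use the
structure of $\sK_0$. Part (iii) therefore shows that, in the low-noise
limit, a strongly connected network would gain nothing if every node had
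access to all innovations.

The conditions simplify when each projection detects the plant. A source
component is a strongly connected component with no incoming links.

\begin{corollary}
Suppose that every pair $(A,W_{ij})$ is detectable. Then
Problem~\ref{Prob} has a solution if and only if
$(A,\col(C_i)_{i\in S})$ is detectable for every source component $S$.
\end{corollary}

\begin{proof}
By the Hautus test, \textbf{D1} fails for $S$ exactly when, for some
$\lambda$ with $\operatorname{Re}\lambda\ge0$, there are
$z_i\in\ker(\lambda I-A)$, $i\in S$, not all zero, such that $C_iz_i=0$ and
$W_{ij}(z_i-z_j)=0$ for $j\in\mathbf N_i$. Here $z_j=0$ for $j\notin S$.
Detectability of $(A,W_{ij})$ forces $z_i=z_j$ along each link. Thus
\textbf{D1} always holds for a component with an incoming link, and it is
the stated condition for a source component. Condition \textbf{D2} holds at
any node with a neighbour. At any other node it coincides with \textbf{D1}.
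\end{proof}

In particular, suppose the eigenvalues of $A$ in the closed right
half-plane have geometric multiplicity one. Then one generic scalar
projection per link gives the same solvability condition as the exchange of
complete estimates.

\section{Illustrative Example}

Let $n=2$, $N=3$ and $A=-aI$ with $a\in\mathbb R$. Let $B$, $P$,
$\mathcal X_i$, $D_i$ and $F_{ij}$ be identity matrices, and let
$\mathbf V_0=\mathbf V$. Only node 3 measures the plant: $C_1=C_2=0$ and
$C_3=I$. The links are
\[
W_{12}=W_{21}=W_{31}=I,\qquad W_{13}=[1\ \ 0].
\]
Thus the second coordinate of $\hat x_3$ is never transmitted. The graph is
strongly connected, and $H$ and all $\bar H_i$ have full column rank. Hence
\textbf{D1} and \textbf{D2} hold and all $\gamma_b^*$ are zero. By
Theorem~\ref{T.main}, the problem is solvable for all $a$ and $\sigma$, and
all levels can be made arbitrarily small as $\sigma\to0$.

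\emph{Constant gains.} The vectors $H_1e$ and $H_2e$ depend only on
$e_1-e_2$ and the scalar $W_{13}(e_1-e_3)$. So the first four rows of the
$6\times6$ matrix $\sK_0H$ have rank at most three, and $\sK_0H$ is
singular for all gains. With constant gains, the unforced system
(\ref{net}) has a nonzero solution $\exp(-at)e(0)$. Thus \textbf{P1} fails
if $a\le0$, and $\gamma^2\ge1/(2a)$ if $a>0$.

\emph{The LMIs of \cite[Section~IV]{ZU16}.} Their variables include
matrices $\bar Y_i>0$, $\Upsilon_{ij}>0$ and scalars $\tau_{ij}>0$ with
$\sum_j\tau_{ij}<1$. Write $\pi_i=\bar\gamma_i^{-2}+\sum_j\tau_{ij}$ and
$T_{ij}=W_{ij}'\Upsilon_{ij}W_{ij}$. A Schur complement in the node LMIs,
and a principal submatrix of the coupling LMI $\bar\Theta>0$, give
\begin{align*}
\pi_iI&<2a\bar Y_i-\bar Y_i^2+\sigma^{-2}C_i'C_i+\sum_jT_{ij},\\
\gamma^{-2}\|e\|^2&<\sum_i\Big(\pi_i\|e_i\|^2
+\sum_je_i'T_{ij}(e_i-2e_j)\Big)
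\end{align*}
for all $e\ne0$. Let $a_+=\max(a,0)$. Since
$2a\bar Y_i-\bar Y_i^2\le a_+^2I$, it follows that
\[
\gamma^{-2}\|e\|^2<a_+^2\|e\|^2+e'\sK_0He,
\]
where $\sK_0$ is formed from $L_i=\sigma^{-2}C_i'$ and
$K_{ij}=2W_{ij}'\Upsilon_{ij}$. Taking $e\in\ker(\sK_0H)$ gives
$\gamma^{-2}<a_+^2$. So the LMIs are infeasible for $a\le0$, and they force
$\gamma>1/a$ for $a>0$, whatever $\sigma$ is. Table~\ref{tab} summarizes
the comparison.

\begin{table}[t]
\centering
\caption{Solvability and global level in the example}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Design & $a\le0$ & $a>0$\\ \hline
LMIs of \cite{ZU16} & infeasible & $\gamma^2>1/a^2$\\
Any constant gains & no convergence & $\gamma^2\ge1/(2a)$\\ \hline
Theorem~\ref{T.main} &
\multicolumn{2}{c|}{solvable; $\inf\gamma\to0$ as $\sigma\to0$}\\ \hline
\end{tabular}
\end{table}

\emph{An explicit periodic solution.} Let
$\mathcal N=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$.
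Repeat five slots of unit length, with all unlisted gains zero:
\begin{enumerate}[1)]
\item $K_{12}=L_3=kI$;
\item $K_{13}=[k\ \ 0]'$;
\item $K_{31}=\mathcal N$ and $L_3=-\mathcal N$;
\item $K_{13}=[0\ \ {-1}]'$;
\item $K_{21}=L_3=kI$.
\end{enumerate}
First take $a=0$, zero inputs, and $k\to\infty$. After two slots, $e_3=0$
and $e_1=[0\ \ \zeta]'$ for some $\zeta$. In slot 3,
$\dot e_3=\mathcal Ne_1$, so node 3 copies $\zeta$ into the coordinate that
it transmits. In slot 4, node 1 subtracts this value and reaches $e_1=0$.
Slot 5 resets $e_2$ and $e_3$ to zero.

For finite $k$, the transition matrix of each slot differs from its limit
by $O(\exp(-k))$. Each local system is multiplied by $\exp(-k)$ in at least
one slot, and by matrices bounded uniformly in $k$ in the others. A nonzero
$a$ only adds the factor $\exp(-5a)$ per period. Hence the network and
local systems are all exponentially stable for large $k$. They then satisfy
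(\ref{gain}) with finite constants, and Steps 4 and 5 above give
\textbf{P1}--\textbf{P3}.

\section{CONCLUSIONS}

With time-varying gains, the cooperative estimation problem of~\cite{ZU16}
is solvable on a fixed directed graph exactly when \textbf{D1} and
\textbf{D2} hold. As the measurement and channel noise vanish, the local
levels (\ref{gstar}) can be approached together. On strongly connected
graphs with at least two nodes, the global level can be approached at the
same time. The gains are computed centrally, require a common clock, and
may be large, so the threshold $\sigma_0$ may be small. We leave open the
optimal levels at a fixed noise intensity, and the limiting global level on
graphs that are not strongly connected.

\begin{thebibliography}{99}

\bibitem{U11} V.~Ugrinovskii, ``Distributed robust filtering with
$H_\infty$ consensus of estimates,'' \emph{Automatica}, vol.~47, 2011.

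\bibitem{ZU14} M.~Zamani and V.~Ugrinovskii, ``Minimum-energy distributed
filtering,'' arXiv:1409.5292, 2014.

\bibitem{ZU16} M.~Zamani and V.~Ugrinovskii, ``Cooperative robust
estimation with local performance guarantees,'' arXiv:1603.05307, 2016.

\bibitem{PM17} S.~Park and N.~C. Martins, ``Design of distributed LTI
observers for state omniscience,'' \emph{IEEE Trans. Autom. Control},
vol.~62, 2017.

\bibitem{MS18} A.~Mitra and S.~Sundaram, ``Distributed observers for LTI
systems,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018.

\bibitem{WM18} L.~Wang and A.~S. Morse, ``A distributed observer for a
time-invariant linear system,'' \emph{IEEE Trans. Autom. Control},
vol.~63, 2018.

\bibitem{JTC20} J.~Jiao, H.~L. Trentelman, and M.~K. Camlibel, ``$H_2$ and
$H_\infty$ suboptimal distributed filter design for linear systems,''
arXiv:2002.02830, 2020.

\bibitem{FVGY26} G.~Fattore, M.~E. Valcher, R.~Gao, and G.-H. Yang,
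``Distributed observer design for discrete-time LTI systems via Jordan
canonical form,'' arXiv:2605.00210, 2026.

\bibitem{LSYLC26} Z.~Li, M.~Sun, X.~Yu, M.~Lei, and S.~Cai, ``Optimal MSE
decay exponent for distributed state estimation over Gaussian networks at
high SNR,'' arXiv:2612.14530, 2026.

\bibitem{U13} V.~Ugrinovskii, ``Conditions for detectability in distributed
consensus-based observer networks,'' \emph{IEEE Trans. Autom. Control},
vol.~58, 2013; arXiv:1303.6397.

\bibitem{KHY78} H.~Kobayashi, H.~Hanafusa, and T.~Yoshikawa,
``Controllability under decentralized information structure,''
\emph{IEEE Trans. Autom. Control}, vol.~23, 1978.

\bibitem{AM81} B.~D.~O. Anderson and J.~B. Moore, ``Time-varying feedback
laws for decentralized control,'' \emph{IEEE Trans. Autom. Control},
vol.~26, 1981.

\bibitem{KO94} P.~P. Khargonekar and A.~B. \"Ozg\"uler, ``Decentralized
control and periodic feedback,'' \emph{IEEE Trans. Autom. Control},
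vol.~39, 1994.

\bibitem{GA97} Z.~Gong and M.~Aldeen, ``Stabilization of decentralized
control systems,'' \emph{J. Math. Systems, Estimation, and Control},
vol.~7, 1997.

\bibitem{SL91} H.~J. Sussmann and W.~Liu, ``Limits of highly oscillatory
controls and the approximation of general paths by admissible
trajectories,'' in \emph{Proc. 30th IEEE Conf. Decision and Control}, 1991.

\bibitem{MGE17} S.~Michalowsky, B.~Gharesifard, and C.~Ebenbauer, ``A Lie
bracket approximation approach to distributed optimization over directed
graphs,'' arXiv:1711.05486, 2017.

\bibitem{CE13} Z.~Costello and M.~Egerstedt, ``From global linear
computations to local interaction rules,'' arXiv:1311.5959, 2013.

\bibitem{CBB14} X.~Chen, M.-A. Belabbas, and T.~Ba\c{s}ar,
``Controllability of formations over time-varying graphs,''
arXiv:1412.6925, 2014.

\bibitem{M68} R.~E. Mortensen, ``Maximum-likelihood recursive nonlinear
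filtering,'' \emph{J. Optim. Theory Appl.}, vol.~2, 1968.

\bibitem{NK91} K.~M. Nagpal and P.~P. Khargonekar, ``Filtering and
smoothing in an $H^\infty$ setting,'' \emph{IEEE Trans. Autom. Control},
vol.~36, 1991.

\end{thebibliography}

\end{document}
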